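# Necessary and sufficient convex conditions for robust exponential state-feedback stabilization of polytopic impulsive and sampled-data systems under dwell-time constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear impulsive systems whose flow, jump and input matrices vary arbitrarily in polytopes with $N$ vertices. The dwell-times are bounded away from zero and obey a constant, ranged or minimum dwell-time constraint. Clock-dependent LMIs for quadratic stabilization by linear state-feedback are embedded, as a first level, in a hierarchy of finite semidefinite programs. Some level is feasible with a positive decay rate if and only if some causal controller, of any structure, makes the state and the inputs decay exponentially. Each solution yields a Lipschitz feedback that uses only the state and the clock. If a causal controller achieves the rate $\alpha$ with overshoot $M$, then the rate $\alpha-\varepsilon$ is certified by forms of degree $O(\varepsilon^{-3}\log(2/\varepsilon)\log(2N))$. The constant depends on $\alpha$, $M$, the matrix norms and the minimum dwell-time, but not on the dimensions. The exponent 3 becomes 2 when the input matrix of the flow is known, and 1 when the whole flow is known. The results apply to uncertain sampled-data systems with sampling intervals in a compact positive range. An example is stabilized at the second level although no linear controller stabilizes it.

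## 1 Introduction

The state of an impulsive system follows a differential equation and is reset at isolated instants. These instants are often unknown in advance, and only bounds on their spacing, the *dwell-time*, are available. Aperiodic sampled-data loops are a standard instance. When the system matrices are uncertain too, a controller has to cope with all admissible impulse sequences and parameter trajectories at once.

Briat [1] approached this problem with quadratic Lyapunov functions depending on a clock, which measures the time since the last impulse; see also [2] for switched systems. His conditions are convex in the system matrices and, after a change of variables, in the controller. They are lossless only relative to quadratic stability and linear feedback. Both restrictions matter: robustly stable systems may have no quadratic Lyapunov function [3], and nonlinear feedback can outperform linear feedback [4]. Infeasibility of the conditions of [1] therefore leaves stabilizability undecided.

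For *analysis*, this conservatism is well understood. Polynomial Lyapunov functions give nonconservative dwell-time tests for switched systems [5, 6], and sos-convex ones suffice in discrete time [7]. Exact conditions for impulsive systems are available in terms of polyhedral [8] or general Lipschitz [9] functions.

Less is known about convex *design*. Polyhedral control Lyapunov functions are nonconservative [10], but they are found by set iterations or from bilinear conditions. For discrete-time switched systems, Alves Lima, Della Rossa and Girard obtained an asymptotically exact LMI hierarchy [11] and showed that controller memory is unnecessary [12]. Their setting has no uncertain flow and no continuum of dwell-times. The conditions closest to ours are those of Legat and Jungers [13], who impose controlled invariance for hybrid systems with known matrices through polynomial support functions. They consider no clock, and do not show that a sum-of-squares solution exists whenever the system is stabilizable.

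This paper removes both restrictions from the stabilization theorems of [1] and keeps convexity. Section 2 introduces the semidefinite programs and the associated feedback. Section 3 proves that they approach the best decay rate of all causal controllers, with a degree bound that is polynomial in the inverse accuracy and independent of the dimensions. Uncertain input matrices are allowed, and the discretization of the clock is included in the bound. Section 4 treats sampled-data systems.

Several ingredients are borrowed. Conjugate Lyapunov functions and support functions come from [14, 13]. Lemma 3.2 uses the extremal aiming argument of Krasovskii and Subbotin [15]. Summing even powers over all scenarios, at the price of a factor $N^{1/(2d)}$ per step, is the mechanism behind the joint spectral radius bounds of [16, 17]. The main technical step here is to turn such a sum, built from an arbitrary and possibly discontinuous controller, into a sum-of-squares solution of a *differential* inequality in the clock.

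**Notations:** Norms are Euclidean or induced, $\mathbb B$ is the closed unit ball, and $\mathrm{Sym}[A]=A+A^T$. A form is a homogeneous polynomial, and $\nabla$ is the gradient in $y$.

Let $F(\tau,y)$ be a form of degree $2d$ in $y$ that is polynomial in $\tau$. We write $F\succeq0$ on an interval $I$ if $F=m(y)^TG(\tau)m(y)$, where $m(y)$ lists the monomials of degree $d$, and the Gram matrix $G$ is polynomial of degree at most $4d$ and positive semidefinite on $I$. We call $F$ *sos-convex* on $I$ if $\tilde y^T\nabla^2F\,\tilde y$ has such a representation in the monomials of degree $d-1$ in $y$ and one in $\tilde y$. If $F$ does not depend on $\tau$, then $G$ is taken constant.

These are finite LMI constraints. Indeed, for $a<b$, such a matrix $G$ is positive semidefinite on $[a,b]$ if and only if $G=G_0+(\tau-a)(b-\tau)G_1$ for sum-of-squares matrices $G_0,G_1$ of degrees at most $4d$ and $4d-2$ [18].

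## 2 Convex design conditions for uncertain impulsive systems

### 2.1 Preliminaries

We study the system

$$
\begin{aligned}
\dot x(t)&=A(t)x(t)+B(t)u(t), && t\notin\mathcal T,\\
x(t)&=J(t)x^-(t)+E(t)v(t), && t\in\mathcal T,
\end{aligned}\tag{1}
$$

where $x(0)=x_0\in\mathbb R^n$, $u\in\mathbb R^{m_c}$, $v\in\mathbb R^{m_d}$, and $x^-$ is the left limit. Either input may be absent. The matrices are measurable in $t$ and satisfy

$$
[A\ \ B](t)\in\mathbf{co}\{[A_i\ \ B_i]\}_{i=1}^N,\qquad [J\ \ E](t)\in\mathbf{co}\{[J_i\ \ E_i]\}_{i=1}^N.\tag{2}
$$

The impulse instants $\mathcal T=\{t_1<t_2<\cdots\}$, with $t_0=0$, satisfy

$$
t_{j+1}-t_j\in[T_{\min},T_{\max}],\qquad 0<T_{\min}<\infty,\quad T_{\min}\le T_{\max}\le\infty.\tag{3}
$$

Periodic impulses correspond to $T_{\min}=T_{\max}$. Minimum dwell-time corresponds to $T_{\max}=\infty$, in which case $\mathcal T$ may be finite. The clock is $\tau=t-t_j$ on $[t_j,t_{j+1})$.

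A *scenario* is an admissible choice of $(A,B,\mathcal T,J,E)$. A *strategy* assigns measurable inputs to each initial state and each scenario, subject to the following causality rule. For a fixed initial state, if two scenarios coincide on $[0,t)$, then so do the inputs, and the values $v(t)$ coincide too when $t$ is an impulse instant of both. Statements about $A$, $B$ and $u$ are understood almost everywhere.

Every well-posed causal state-feedback controller defines a strategy. A strategy may be nonlinear, have infinite memory, and use past parameters and the current flow matrices. It cannot use the matrices of a jump before that jump has occurred.

**Definition.** Let $\alpha\in\mathbb R$ and $M\ge1$. The system is *$(\alpha,M)$-stabilizable* if some strategy ensures, for all initial states and scenarios, that
$$|x(t)|,\ |u(t)|,\ |v(t)|\le Me^{-\alpha t}|x_0|.$$
The supremum of the rates $\alpha$ for which such an $M$ exists is denoted by $\alpha^*$.

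### 2.2 A hierarchy of semidefinite programs

Fix integers $d,\ell\ge1$, and set $\delta=T_{\min}/\ell$ and $\tau_k=k\delta$. Let $\bar k=\lfloor T_{\max}/\delta\rfloor$ if $T_{\max}<\infty$, and $\bar k=\ell$ otherwise. Define
$$I_k=[\tau_k,\tau_{k+1}]\quad(0\le k<\bar k),\qquad I_{\bar k}=[\tau_{\bar k},T_{\max}].$$
The decision variables are:

- forms $p_k(\tau,y)$ of degree $2d$ in $y\in\mathbb R^n$, for $0\le k\le\bar k$;
- vectors $q_k(\tau,y)$ of $m_c$ forms of degree $2d-1$ in $y$, for $0\le k\le\bar k$;
- one form $r(y,w)$ of degree $2d$ on $\mathbb R^n\times\mathbb R^{m_d}$.

The $p_k$ and $q_k$ are polynomials of degree at most $4d$ in $\tau$. If $T_{\max}=\infty$, then $p_{\bar k}$ and $q_{\bar k}$ do not depend on $\tau$.

The program $\mathcal P(\alpha,d,\ell)$ requires, for $i=1,\dots,N$, that

$$p_k-|y|^{2d}\ \text{ (on $I_k$)}\quad\text{and}\quad r-(|y|^2+|w|^2)^d\quad\text{are sos-convex},\tag{4a}$$

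$$\partial_\tau p_k-y^T(A_i\nabla p_k+B_iq_k)-2d\alpha\,p_k\succeq0\ \text{ on } I_k,\qquad 0\le k\le\bar k,\tag{4b}$$

$$p_{k+1}(\tau_{k+1},y)\succeq p_k(\tau_{k+1},y),\qquad 0\le k<\bar k,\tag{4c}$$

$$r(y,0)\succeq p_k(\tau,y)\ \text{ on } I_k,\qquad \ell\le k\le\bar k,\tag{4d}$$

$$p_0(0,y)\succeq r(J_i^Ty,E_i^Ty).\tag{4e}$$

For fixed $\alpha$, this is a finite semidefinite feasibility problem. It involves only the vertex matrices, and no transition matrix.

**Theorem 2.1 (Controller construction).** *Assume that $\mathcal P(\alpha,d,\ell)$ is feasible. Define*

$$
\begin{aligned}
K_c(\tau,x)&=q_k(\tau,\hat y), &&\text{where }\ \nabla p_k(\tau,\hat y)=x,\\
K_d(x)&=\nabla_w r(\bar y,0), &&\text{where }\ \nabla r(\bar y,0)=x,
\end{aligned}\tag{5}
$$

*and where $k$ is the largest index with $\tau\in I_k$. These maps are well defined, piecewise continuous in $\tau$, homogeneous of degree one in $x$, and globally Lipschitz in $x$ uniformly in $\tau$. The feedback $u=K_c(\tau,x)$, $v=K_d(x^-)$ achieves the rate $\alpha$ for (1)–(3) with some finite overshoot.*

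*Proof.* A convex form of degree $2d$ is nonnegative. By (4a), we thus have $p_k\ge|y|^{2d}$, and the Hessian of $p_k$ is positive definite for $y\neq0$. Hence $\nabla p_k(\tau,\cdot)$ is a bijection, and $\hat y$ is smooth in $(\tau,x)$ for $x\ne0$. The same holds for $r(\cdot,0)$ and $\bar y$.

All the polynomials in (5) have degree $2d-1$, so $K_c$ and $K_d$ are homogeneous of degree one. Their derivatives in $x$ are then bounded, which gives the Lipschitz property. In particular, the closed loop has unique solutions.

Consider the conjugate functions
$$V_k(\tau,x)=\max_y\{y^Tx-p_k(\tau,y)\}=(2d-1)\,p_k(\tau,\hat y).$$
They are continuously differentiable, with $\nabla_xV_k=\hat y$ and $\partial_\tau V_k=-(\partial_\tau p_k)(\tau,\hat y)$. They lie between two fixed positive multiples of $|x|^\gamma$, where $\gamma=2d/(2d-1)$.

Condition (4b) is affine in $(A_i,B_i)$, so it holds on the whole polytope. Along the flow,
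$$\dot V_k=-\partial_\tau p_k+\hat y^T(A\nabla p_k+Bq_k)\le-2d\alpha\,p_k=-\gamma\alpha V_k,$$
where the polynomials are evaluated at $(\tau,\hat y)$. By (4c), the value does not increase when the clock crosses a grid point.

Suppose that an impulse occurs at the clock value $\theta$. Then $\theta\in I_k$ for some $k\ge\ell$. Let $x$ be the state before the jump and let $v=K_d(x)$. The gradient of the convex function $r$ at $(\bar y,0)$ is $(x,v)$. Using (4e), convexity and (4d) in turn, we get for every $y$
$$
\begin{aligned}
y^T(J_ix+E_iv)-p_0(0,y)&\le (J_i^Ty)^Tx+(E_i^Ty)^Tv-r(J_i^Ty,E_i^Ty)\\
&\le\bar y^Tx-r(\bar y,0)\le V_k(\theta,x).
\end{aligned}
$$
The left-hand side is affine in $(J_i,E_i)$. Hence $V_0(0,Jx+Ev)\le V_k(\theta,x)$ on the whole polytope.

The Lyapunov function therefore decays at the rate $\gamma\alpha$, and the state at the rate $\alpha$. The input bounds follow from the Lipschitz property. ◇

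Evaluating (5) amounts to minimizing a strictly convex polynomial without constraints.

At the first level, $d=1$, write $p_k=y^TS(\tau)y$, $q_k=2U(\tau)y$ and $r=y^TXy+2w^TYy+w^TWw$. Then (4b) reads
$$\mathrm{Sym}[A_iS+B_iU]-\dot S+2\alpha S\preceq0 .$$
Up to strictness of the inequalities, eliminating $W$ turns (4d) and (4e) into
$$S(\theta)\preceq X\ \text{ for }\theta\in[T_{\min},T_{\max}],\qquad\begin{bmatrix}-S(0)&J_iX+E_iY\\ \star&-X\end{bmatrix}\preceq0.$$
The feedback (5) is linear, with gains $US^{-1}$ and $YX^{-1}$. These are the design LMIs of [1], written here with a forward-running clock and a piecewise polynomial $S$.

## 3 Exactness for periodic and aperiodic impulsive systems

### 3.1 Two auxiliary results

The first lemma contains sum-of-squares versions of the Hölder and Minkowski inequalities. Such versions are standard; see e.g. [19].

**Lemma 3.1.** *Let $\langle\cdot\rangle$ denote integration with respect to a finite, countably supported measure. Let $\xi,\chi$ be linear forms in $y$, affine in $\tau$, whose coefficients are bounded on the support. Assume that $\langle\chi^{2d}\rangle\preceq t^{2d}\langle\xi^{2d}\rangle$ on $I$ for some $t>0$, with a Gram matrix of degree at most $2d$. Then, on $I$ and with Gram matrices of degree at most $2d$,*
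$$\pm\langle\xi^{2d-1}\chi\rangle\preceq t\langle\xi^{2d}\rangle,\qquad\langle(\xi+\chi)^{2d}\rangle\preceq(1+t)^{2d}\langle\xi^{2d}\rangle .$$
*If $t\le1/2$, then also $\langle\xi^{2d}\rangle\preceq4^d\langle(\xi+\chi)^{2d}\rangle$ in the same sense.*

*Proof.* Young's inequality and convexity give, for real $a$ and $c$,
$$
\begin{aligned}
\pm2d\,a^{2d-1}c&\le(2d-1)t\,a^{2d}+t^{1-2d}c^{2d},\\
(a+c)^{2d}&\le(1+t)^{2d-1}\big(a^{2d}+t^{1-2d}c^{2d}\big),\\
a^{2d}&\le2^{2d-1}\big((a+c)^{2d}+c^{2d}\big).
\end{aligned}
$$
In each line, the difference of the two sides is a nonnegative binary form, hence a sum of squares of forms of degree $d$. Substitute $(a,c)=(\xi,\chi)$, integrate, and use the hypothesis. In the last line, $2^{2d-1}t^{2d}\le1/2$, so the final term can be absorbed on the left. ◇

The second lemma replaces an arbitrary strategy by a memoryless rule on the clock grid. Put $k^+=k+1$ for $k<\bar k$. Put $\bar k^+=\bar k$ if $T_{\max}=\infty$, and leave $\bar k^+$ undefined otherwise. Define the exponents

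$$
(\nu,\beta)=\begin{cases}(1,1)&\text{if }A_i\text{ and }B_i\text{ do not depend on }i,\\ (1,2)&\text{if only }B_i\text{ does not depend on }i,\\ (2,3)&\text{otherwise.}\end{cases}\tag{6}
$$

**Lemma 3.2.** *Assume that the system is $(0,M)$-stabilizable and that $\|A_i\|,\|B_i\|,\|J_i\|\le L$ for all $i$. There are constants $c\in(0,1]$ and $\Lambda\geq1$, depending only on $M,L,T_{\min}$, with the following property.*

*Let $0<\varepsilon\le1$, $\delta\le c\varepsilon^\nu$ and $\hat A_i=A_i-\varepsilon I$. Then there exist sets $\mathbb B\subset\mathcal Z_k\subset\Lambda\mathbb B$ for $0\le k\le\bar k$, and bounded maps $u_k$ and, for $k\ge\ell$, $v_k$ on $\mathcal Z_k$. For all $z\in\mathcal Z_k$ and all $i,j$, the vectors $f_i=\hat A_iz+B_iu_k(z)$ satisfy*

$$|f_i|\le\Lambda,\qquad|\hat A_jf_i|\le\Lambda,\tag{7a}$$

$$z+\delta f_i\in e^{-\varepsilon\delta/4}\mathcal Z_{k^+}\quad\text{if $k^+$ is defined},\tag{7b}$$

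$$J_iz+E_iv_k(z)\in e^{-\varepsilon T_{\min}/4}\mathcal Z_0\quad\text{if }k\ge\ell.\tag{7c}$$

*Proof.* Below, $C$ and the constants in $O(\cdot)$ depend only on $M,L,T_{\min}$.

**Step 1: viable sets.** For finite $\tau\in[0,T_{\max}]$, a *$\tau$-scenario* is a scenario in which the clock starts at $\tau$. Its first impulse occurs at a time $t_1\ge0$ with $\tau+t_1\in[T_{\min},T_{\max}]$, or possibly never if $T_{\max}=\infty$. The initial state is the one before a possible impulse at time $0$.

Let $M_1=\max(1,L)M^2$. Let $\mathcal X(\tau)\subset M_1\mathbb B$ consist of the initial states from which some strategy keeps $|x|,|u|,|v|\le M_1$ in all $\tau$-scenarios. This set is convex, because (1) is linear and convex combinations of causal inputs are causal.

It also contains $\mathbb B$. Until the first impulse, apply the input that the given strategy produces for the same flow matrices and for impulses at the multiples of $T_{\max}$ (none if $T_{\max}=\infty$). At the first impulse, take $v=0$, which leaves $|x|\le LM$. Then restart the given strategy.

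Let $\mathcal X_k$ be the closure of $\mathcal X(\tau_k)$, and let $\mathcal U=M_1\mathbb B\subset\mathbb R^{m_c}$. If $T_{\max}=\infty$, then $\mathcal X(\tau)$ is constant for $\tau\ge T_{\min}$. For $\lambda$ in the unit simplex, write $A_\lambda=\sum\lambda_iA_i$ and $B_\lambda=\sum\lambda_iB_i$. We claim that every $x\in\mathcal X_k$ has the following properties.

- **(F)** If $k^+$ is defined, then for each $\lambda$ there are $u'\in\mathcal U$ and $x'\in\mathcal X_{k^+}$ such that $|x+\delta(A_\lambda x+B_\lambda u')-x'|\le L^2M_1\delta^2$.
- **(J)** If $k\ge\ell$, then there is $v$ with $|v|\le M_1$ such that $J_ix+E_iv\in\mathcal X_0$ for all $i$.

By compactness, it is enough to treat $x\in\mathcal X(\tau_k)$.

For (F), consider the scenarios that have the flow matrices $(A_\lambda,B_\lambda)$ and no impulse on $[0,\delta)$. By causality, they all receive the same input on this interval and reach the same state $x'=x^-(\delta)$. Their continuations are all the $(\tau_k+\delta)$-scenarios, so $x'\in\mathcal X_{k^+}$. Take for $u'$ the mean of the input over $[0,\delta)$. The error bound follows from $|\dot x|\le2LM_1$.

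For (J), consider the scenarios with an impulse at time $0$. They all receive the same $v(0)$. Any vertex may be used for the jump, and any $0$-scenario may follow.

**Step 2: one input for all vertices.** The input in (F) depends on $\lambda$. We remove this dependence by enlarging the sets. Let $\eta=\delta^{1/\nu}$, so that $\delta\le\eta\le1$. We construct convex sets $\mathcal X_k\subset\mathcal Y_k\subset\mathcal X_k+C\eta\mathbb B$ such that, when $k^+$ is defined, each $z\in\mathcal Y_k$ admits $u^*\in\mathcal U$ with

$$z+\delta(A_iz+B_iu^*)\in\mathcal Y_{k^+}+C\eta\delta\,\mathbb B\qquad\text{for all }i.\tag{8}$$

*Case $\nu=1$.* Here $B_i=B$ for all $i$. Take $\mathcal Y_k=\mathcal X_k-\delta B\,\mathcal U$, and write $z=x-\delta Bu^*$ with $x\in\mathcal X_k$ and $u^*\in\mathcal U$. With $u',x'$ given by (F) at the vertex $i$,
$$z+\delta(A_iz+Bu^*)=x+\delta A_ix+O(\delta^2)=x'-\delta Bu'+O(\delta^2).$$
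This is (8).

*Case $\nu=2$.* Take $\mathcal Y_k=\mathcal X_k+\eta\mathbb B$, and write $z=x+h$ with $x\in\mathcal X_k$ and $|h|\le\eta$. The function $(\lambda,u)\mapsto h^T(A_\lambda x+B_\lambda u)$ is affine in each variable. It therefore has a saddle point $(\lambda^*,u^*)$, where $\lambda$ maximizes over the simplex and $u$ minimizes over $\mathcal U$. Take $u',x'$ from (F) for $\lambda^*$, and put
$$\Delta_i=A_ix+B_iu^*-A_{\lambda^*}x-B_{\lambda^*}u'.$$
The saddle inequalities give $h^T\Delta_i\le0$. Since $|\Delta_i|\le C$ and $\delta=\eta^2$,
$$|h+\delta\Delta_i|\le(\eta^2+C\delta^2)^{1/2}\le\eta+C\eta\delta .$$
Moreover, $z+\delta(A_iz+B_iu^*)-x'=h+\delta\Delta_i+\delta A_ih+O(\delta^2)$. This gives (8).

When $k^+$ is undefined, take $u^*=0$.

**Step 3: contraction.** The sets $\mathcal Y_k$ are convex and contain $\mathbb B$. Hence $a\mathcal Y_k+a'\mathbb B\subset(a+a')\mathcal Y_k$ for $a,a'\ge0$. With $\phi_i=A_iz+B_iu^*$, inclusion (8) yields
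$$z+\delta(\hat A_iz+B_iu^*)=(1-\varepsilon\delta)(z+\delta\phi_i)+\varepsilon\delta^2\phi_i\in(1-\varepsilon\delta+C\eta\delta)\mathcal Y_{k^+}.$$
For $k\ge\ell$, applying (J) to a point of $\mathcal X_k$ within distance $C\eta$ of $z$ gives a $v$ with $J_iz+E_iv\in(1+C\eta)\mathcal Y_0$ for all $i$.

Since $\eta\le c^{1/\nu}\varepsilon$, we can choose $c$ so small that these two factors are at most $e^{-3\varepsilon\delta/4}$ and $e^{\varepsilon T_{\min}/4}$, respectively. Now set
$$\mathcal Z_k=\omega_k\mathcal Y_k,\qquad\omega_k=\exp\big(\tfrac\varepsilon2\max(T_{\min}-\tau_k,0)\big),$$
and scale the inputs by the same factor. We have $\omega_k/\omega_{k^+}\le e^{\varepsilon\delta/2}$, and $\omega_k/\omega_0=e^{-\varepsilon T_{\min}/2}$ for $k\ge\ell$. This proves (7b) and (7c). All states and inputs are bounded by $C$, so a suitable $\Lambda$ exists. ◇

### 3.2 Main result

**Theorem 3.3 (Periodic impulses, ranged and minimum dwell-time).** *For the system (1)–(3), the following statements are equivalent:*

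*(a) The system is $(\alpha,M)$-stabilizable for some $\alpha>0$ and some $M$.*

*(b) The program $\mathcal P(\alpha,d,\ell)$ is feasible for some $\alpha>0$ and some $d,\ell$.*

*(c) A feedback $u=K_c(\tau,x)$, $v=K_d(x^-)$ with the regularity stated in Theorem 2.1 makes the closed loop exponentially stable, uniformly over all scenarios.*

*Moreover, suppose that the system is $(\alpha,M)$-stabilizable for some $\alpha\in\mathbb R$, and that $\|A_i+\alpha I\|,\|B_i\|,\|J_i\|\le L$ for all $i$. Let $(\nu,\beta)$ be given by (6). There are constants $C_1,C_2$, depending only on $M,L,T_{\min}$, such that $\mathcal P(\alpha-\varepsilon,d,\ell)$ is feasible whenever $0<\varepsilon\le1$ and*

$$\ell=\lceil C_1\varepsilon^{-\nu}\rceil,\qquad d\ge C_2\,\varepsilon^{-\beta}\log(2/\varepsilon)\log(2N).\tag{9}$$

*In particular, $\alpha^*$ is the supremum of the rates $\alpha$ for which some $\mathcal P(\alpha,d,\ell)$ is feasible.*

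*Proof.* Theorem 2.1 gives (b) $\Rightarrow$ (c), and (c) $\Rightarrow$ (a) is immediate. The quantitative statement implies (a) $\Rightarrow$ (b) and, with Theorem 2.1, the formula for $\alpha^*$. It remains to prove that statement.

Multiplying all signals by $e^{\alpha t}$ replaces $A_i$ by $A_i+\alpha I$. By Euler's identity $y^T\nabla p_k=2d\,p_k$, the rate in (4b) shifts accordingly. We may thus assume $\alpha=0$. After adjusting the constants, it suffices to solve $\mathcal P(-2\varepsilon,d,\ell)$.

**Step 1: choice of the parameters.** Let $c,\Lambda$ be as in Lemma 3.2. Let $N_c=1$ if all the flow vertices coincide, and $N_c=N$ otherwise. Flow indices range over $1,\dots,N_c$ from now on. Put
$$b=2\Lambda,\qquad\sigma=\frac{\delta}{6N^2},\qquad\kappa=\lceil4\log N_c\rceil .$$
If $N_c=1$, let $g(s)=1$. Otherwise, let
$$g(s)=(1+s/s_0)^\kappa,\qquad s_0=\frac{\kappa}{16bd}.$$
Choose $C_1$ so large that

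$$\delta\le c\varepsilon^\nu,\qquad4b\delta\le\varepsilon,\qquad\varepsilon\delta/2+2b\delta\le\varepsilon T_{\min}/4 .\tag{10}$$

Then $1/\delta=O(\varepsilon^{-\nu})$. We claim that, for $C_2$ large enough,

$$\kappa\le d,\qquad\sigma^{-1}\le4^d,\tag{11a}$$

$$g(\delta)N_ce^{\delta}\le e^{d\varepsilon\delta/2},\tag{11b}$$

$$2\sigma^{-1}g(\delta)(1+b\delta)^{2d}\le e^{d\varepsilon T_{\min}/2}.\tag{11c}$$

If $N_c=1$, then (11b) says that $d\varepsilon\ge2$. If $N_c\ge2$, set $t=d\delta/\kappa$. Since $\log N_c+\delta\le\kappa$, it suffices to have $1+\log(1+16bt)\le\varepsilon t/2$. Now
$$\log(1+16bt)\le\log(1+64b/\varepsilon)+\varepsilon t/4,$$
so (11b) holds as soon as $d\ge4\kappa(\varepsilon\delta)^{-1}\big(1+\log(1+64b/\varepsilon)\big)$. This follows from (9), because $\beta=\nu+1$ in this case.

By (11b) and (10), $g(\delta)(1+b\delta)^{2d}\le e^{d\varepsilon T_{\min}/4}$. Hence (11c) holds if $\log(12N^2/\delta)\le d\varepsilon T_{\min}/4$. This inequality and (11a) also follow from (9).

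**Step 2: a measure that dominates its images.** Take the sets and maps of Lemma 3.2. On $\Omega=\{(k,z):z\in\mathcal Z_k\}$, consider the following weighted maps.

| Image of $(k,z)$ | Defined when | Weight |
|---|---|---|
| $\big(k^+,\ e^{\varepsilon\delta/4}(z+\delta f_i)\big)$ | $k^+$ is defined | $e^{-\delta}/N_c$ |
| $\big(0,\ e^{\varepsilon T_{\min}/4}(J_iz+E_iv_k(z))\big)$ | $k\ge\ell$ | $\sigma$ |
| $(k,\ f_i/\Lambda)$ | always | $\sigma$ |
| $(k,\ \hat A_jf_i/\Lambda)$ | always | $\sigma$ |

By (7), all the images lie in $\Omega$. The last three rows contain at most $3N^2$ maps. The weights therefore sum to at most $e^{-\delta}+\delta/2$, which is less than one for $0<\delta\le1$.

Let $\mathcal L$ be the weighted sum of the corresponding push-forward operators. Let $\mu^0$ be a finite, countably supported measure whose atoms are dense in each $\{k\}\times\mathbb B$. Then $\mu=\sum_{j\ge0}\mathcal L^j\mu^0$ is finite and countably supported, so no measurability of the maps is needed. Since $\mu\ge\mathcal L\mu$, the image of $\mu$ under each map is at most $\mu$ divided by the weight of that map.

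Write $\langle\cdot\rangle_k$ for the integral over $\{k\}\times\mathcal Z_k$, and put $P_k(y)=\langle(y^Tz)^{2d}\rangle_k$. Each integrand $(y^Tz)^{2d}$ is a square, so an inequality between measures gives an inequality in the order $\preceq$. Using (11b), (11c) and (11a), respectively, we obtain

$$g(\delta)\big\langle(y^T(z+\delta f_i))^{2d}\big\rangle_k\preceq P_{k^+},\tag{12a}$$

$$g(\delta)(1+b\delta)^{2d}\sum_{k\ge\ell}\big\langle(y^T(J_iz+E_iv_k(z)))^{2d}\big\rangle_k\preceq\tfrac12P_0,\tag{12b}$$

$$\big\langle(y^Tf_i)^{2d}\big\rangle_k\preceq b^{2d}P_k,\qquad\big\langle(y^T\hat A_jf_i)^{2d}\big\rangle_k\preceq b^{2d}P_k.\tag{12c}$$

Each $P_k$ has a positive definite Gram matrix. Indeed, the powers $(y^Tz)^d$, with $z$ in a dense subset of $\mathbb B$, span the forms of degree $d$.

**Step 3: the flow condition on a bounded interval $I_k$.** Put $s=\tau-\tau_k\in[0,\delta]$ and $\xi_i=y^T(z+sf_i)$. Let $\langle\!\langle\cdot\rangle\!\rangle$ denote $\langle\cdot\rangle_k$ followed by the average over $i=1,\dots,N_c$. Define
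$$Q=\langle\!\langle\xi_i^{2d}\rangle\!\rangle,\qquad p_k=g(s)\,Q,\qquad q_k=2d\,g(s)\,\langle\!\langle\xi_i^{2d-1}u_k(z)\rangle\!\rangle .$$
By (12c), Lemma 3.1 applies with $\xi=y^Tz$, $\chi=s\,y^Tf_i$ and $t=b\delta\le1/4$. It gives

$$4^{-d}P_k\preceq Q\preceq(1+b\delta)^{2d}P_k.\tag{13}$$

Fix a vertex $j$. By (12c) and (13), each $\chi\in\{y^Tf_i,\ y^Tf_j,\ y^T\hat A_jf_i\}$ satisfies $\langle\!\langle\chi^{2d}\rangle\!\rangle\preceq(2b)^{2d}Q$. Lemma 3.1 then yields

$$\pm\langle\!\langle\xi_i^{2d-1}\chi\rangle\!\rangle\preceq2bQ.\tag{14}$$

Let $R_j=\partial_\tau p_k-y^T(\hat A_j\nabla p_k+B_jq_k)$. Direct differentiation gives

$$R_j=g'Q-2d\,g\,\langle\!\langle\xi_i^{2d-1}y^T(f_j-f_i)\rangle\!\rangle-2d\,g\,s\,\langle\!\langle\xi_i^{2d-1}y^T\hat A_jf_i\rangle\!\rangle.\tag{15}$$

The first two terms vanish if $N_c=1$. If $N_c\ge2$, the factor $g$ is chosen so that the first term compensates for the second, as we now check. We have $\langle\!\langle\xi_j^{2d}\rangle\!\rangle\preceq N_cQ$, and hence $\langle\!\langle\xi_i^{2d-1}\xi_j\rangle\!\rangle\preceq N_c^{1/(2d)}Q$ by Lemma 3.1. We also have the identity
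$$(s+s_0)\,y^T(f_j-f_i)=\xi_j-\xi_i+s_0\,y^T(f_j-f_i).$$
Together with (14), these give
$$(s+s_0)\langle\!\langle\xi_i^{2d-1}y^T(f_j-f_i)\rangle\!\rangle\preceq\big(N_c^{1/(2d)}-1+4bs_0\big)Q\preceq\frac{\kappa}{2d}\,Q .$$
The last step uses $4bs_0=\kappa/(4d)$ and $N_c^{1/(2d)}-1\le(\log N_c)/d\le\kappa/(4d)$, which holds since $\kappa\le d$. Multiply by $2d\,g/(s+s_0)$, a polynomial that is positive on $[0,\delta]$. Since $g'=\kappa g/(s+s_0)$, the sum of the first two terms in (15) is $\succeq0$.

The last term of (15) is bounded by means of (14) and (10). We conclude that

$$R_j\succeq-4db\delta\,p_k\succeq-d\varepsilon\,p_k.\tag{16}$$

All the Gram matrices in this step have degree at most $2d+\kappa+1\le4d$.

**Step 4: the flow condition on the unbounded interval.** If $T_{\max}=\infty$, take
$$p_{\bar k}=P_{\bar k},\qquad q_{\bar k}=2d\,\big\langle(y^Tz)^{2d-1}u_{\bar k}(z)\big\rangle_{\bar k}.$$
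Since $\bar k^+=\bar k$ and $g(\delta)\ge1$, inequality (12a) and Lemma 3.1 with $t=1$ give
$$\big\langle(y^Tz)^{2d-1}y^T(z+\delta f_j)\big\rangle_{\bar k}\preceq P_{\bar k}.$$
Hence $R_j=-2d\langle(y^Tz)^{2d-1}y^Tf_j\rangle_{\bar k}\succeq0$, and (16) holds here as well.

**Step 5: the remaining conditions.** At the rate $-2\varepsilon$, the left-hand side of (4b) equals $R_j+2d\varepsilon p_k$. By (16), (13) and $g\ge1$, it satisfies on every $I_k$

$$R_j+2d\varepsilon p_k\succeq d\varepsilon\,4^{-d}P_k.\tag{17}$$

Since $p_{k+1}(\tau_{k+1},\cdot)=P_{k+1}$, condition (4c) is the average of (12a) over $i$. Next, define
$$r(y,w)=g(\delta)(1+b\delta)^{2d}\sum_{k\ge\ell}\big\langle(y^Tz+w^Tv_k(z))^{2d}\big\rangle_k .$$
Condition (4d) follows from (13) and $1\le g(s)\le g(\delta)$. By (12b), condition (4e) holds with the margin $P_0/2$.

The forms $p_k$ and $r$ are sos-convex, because they are positive combinations of even powers of linear forms. To obtain (4a), add $\vartheta|y|^{2d}$ to every $p_k$ and $\vartheta(|y|^2+|w|^2)^d$ to $r$. This does not affect (4c) or (4d). It changes (4b) and (4e) by $\vartheta$ times fixed forms. These changes are absorbed by the margins (17) and $P_0/2$ for small $\vartheta>0$, since the $P_k$ have positive definite Gram matrices. Dividing all the variables by $\vartheta$ gives a solution of $\mathcal P(-2\varepsilon,d,\ell)$. ◇

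The theorem shows in particular that neither memory nor measurement of the flow parameters improves $\alpha^*$. Related facts are known for systems without jumps [20] and for systems without flow [12].

Regarding computational complexity, put $n'=n+m_d$. The program has $O(N(\bar k+1))$ semidefinite blocks, each of order at most
$$(2d+1)\,n'\binom{n'+d-1}{d}\le(2d+1)\,n'\min\big\{(n')^{d},(d+1)^{n'-1}\big\}.$$
The dimension $m_c$ enters only through the number of free variables. Fix $M$, $L$ and the dwell-time bounds, and take the least $d$ allowed by (9). The size of the program is then polynomial in the dimensions for fixed $\varepsilon$ and $N$. It is also polynomial in $1/\varepsilon$ and $N$ for fixed dimensions.

**Remark 1.** The theorem concerns the decay rate. It does not assert that the feedback (5) has the overshoot $M$, or that the exponents in (9) are optimal. An algorithm that compares $\alpha^*$ exactly with a threshold cannot exist: even for $J=I$ and without inputs, the question whether $\alpha^*\ge0$ is undecidable [21].

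### 3.3 Examples

**Example 1 (The second level succeeds and every linear controller fails).** The construction is based on the projection constant $4/3$ of the regular hexagon [22]. Let $n=2$, $m_d=1$, $A=0$, $B=0$ and $T_{\min}=T_{\max}=1$. For $j=1,2,3$, put
$$a_j=\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\big)^T,\qquad c_j(x,v)=\tfrac13(2a_j^Tx+v).$$
The vertices of the jump polytope are the maps

$$Jx+Ev=\tfrac79\big(\varphi^Tc(x,v)\big)\,a_l,\qquad\varphi\in\{-1,1\}^3,\quad l\in\{1,2,3\}.\tag{18}$$

Take $d=2$, $\ell=1$, $q_0=q_1=0$ and
$$p_0=p_1=\Big(\frac{11}{10}+\frac\tau{40}\Big)|y|^4,\qquad r(y,w)=\sum_{j=1}^3(a_j^Ty+w)^4 .$$
Then $r(y,0)=\frac98|y|^4=p_1(1,y)$. Since $c(a_j,1)$ is the $j$th unit vector,
$$r(J^Ty,E^Ty)=3\big(\tfrac79\big)^4(a_l^Ty)^4\preceq\tfrac{2401}{2187}|y|^4,\qquad\tfrac{2401}{2187}<\tfrac{11}{10}.$$
Thus (4b)–(4e) hold with $\alpha=1/180$. Adding a small multiple of $(|y|^2+w^2)^2$ to $r$ and rescaling gives (4a). The proof of Theorem 2.1 also applies to the unperturbed $r$, and produces the stabilizing feedback
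$$v=\frac23\,\frac{x_1^3-3x_1x_2^2}{x_1^2+x_2^2}.$$

Now let $x^k=x^-(t_k)$. Consider any linear controller $v^k=\sum_{j\le k}K_{kj}x^j$, possibly time-varying and with unbounded memory, whose gains do not depend on the unknown parameters. Put $c^k=c(x^k,v^k)$.

Since $a_1+a_2+a_3=0$, there is an $l$ with $\rho:=K_{k+1,k+1}a_l\le0$. For this $l$,
$$\|c(a_l,\rho)\|_1=\tfrac13\big(|2+\rho|+2|1-\rho|\big)\ge\tfrac43 .$$
The two choices $\varphi=\pm\operatorname{sign}(c^k)$, with $\operatorname{sign}(0)=1$, give
$$x^{k+1}=\pm\tfrac79\|c^k\|_1a_l,\qquad c^{k+1}=\pm\tfrac79\|c^k\|_1\,c(a_l,\rho)+\tilde c,$$
where $\tilde c$ does not depend on the sign. For one of the two signs, $\|c^{k+1}\|_1\ge\frac{28}{27}\|c^k\|_1$. Every nonzero initial state therefore has an exponentially diverging trajectory.

The same gap occurs when only $J$ is uncertain, which is within the uncertainty class of [1]. Replace $v$ in (18) by a third state $\zeta$ that obeys $\dot\zeta=u$ and is reset to zero at each impulse. An input that is constant over the period can steer $\zeta$ to the value of the feedback above, so Theorem 3.3 applies. Under a linear controller, $\zeta^-(t_k)$ is linear in $x^1,\dots,x^k$ when $\zeta(0)=0$, and the divergence argument is unchanged.

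**Example 2 (Higher degrees are needed even for analysis).** Without inputs, Theorem 3.3 characterizes robust exponential stability. Take $J=I$, impulses of period $T$, and matrices $A_1,A_2$ that are exponentially stable under arbitrary switching but have no common quadratic Lyapunov function [3]. Some level of the hierarchy is then feasible with $\alpha>0$.

The clock-dependent LMIs of [1, Theorem 2.4(c)] are infeasible for every $T$. They require $A_i^TR+RA_i+\dot R\preceq0$ and $R(0)\prec R(T)$. Integration would make $\int_0^TR(\tau)\,d\tau$ a common quadratic Lyapunov matrix.

For large $T$, all transition matrices over one period have norm less than one, so statement (b) of that theorem holds. Its implication (b) $\Rightarrow$ (c) thus fails for time-varying $A$. None of the proofs above uses it.

## 4 Application to uncertain sampled-data systems

Consider the plant

$$\dot x(t)=A(t)x(t)+B(t)u(t_j),\qquad t\in[t_j,t_{j+1}),\quad j\ge0,\tag{19}$$

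with $[A\ \ B]$ as in (2), and with sampling instants as in (3) for some $T_{\max}<\infty$. Following [1], we append the held input to the state. This gives a system of the form (1), without flow input, whose matrices are

$$\bar A_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\qquad\bar J=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad\bar E=\begin{bmatrix}0\\I\end{bmatrix}.\tag{20}$$

**Theorem 4.1 (Aperiodic uncertain sampled-data systems).** *Let $0<T_{\min}\le T_{\max}<\infty$. The following statements are equivalent:*

*(a) For some $\alpha>0$ and some $M$, a causal sample-and-hold strategy ensures $|x(t)|,|u(t)|\le Me^{-\alpha t}|x_0|$ for (19) in all scenarios.*

*(b) The program $\mathcal P(\alpha,d,\ell)$ for the matrices (20) is feasible for some $\alpha>0$ and some $d,\ell$.*

*(c) A memoryless feedback $u(t_j)=K(x(t_j))$, globally Lipschitz and homogeneous of degree one, makes (19) exponentially stable uniformly over all scenarios.*

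*If (a) holds, then the rate $\alpha-\varepsilon$ is certified under (9) for $0<\varepsilon\le1$, with $(\nu,\beta)=(1,2)$. For a known plant, one may take $(\nu,\beta)=(1,1)$ and $N=1$. The constants depend only on $M$, $T_{\min}$, $T_{\max}$ and a bound $L\ge1$ on the norms $\|\bar A_i+\alpha I\|$.*

*Proof.* **Proof of (a) $\Rightarrow$ (b):** From any initial state of the augmented system, wait for the first impulse, which occurs by time $T_{\max}$. Then start the given strategy. This shows that (20) is $(\alpha,\sqrt2Me^{LT_{\max}})$-stabilizable. Since there is no flow input, Theorem 3.3 applies with the stated exponents.

**Proof of (b) $\Rightarrow$ (c):** Partition $y=(y_1,y_2)$ as in (20), and put $\tilde r(y_1,w)=r((y_1,0),w)$. Define $K(x)=\nabla_w\tilde r(\bar y,0)$, where $\nabla_{y_1}\tilde r(\bar y,0)=x$. As in Theorem 2.1, this map is Lipschitz and homogeneous of degree one.

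We have $r(\bar J^Ty,\bar E^Ty)=\tilde r(y_1,y_2)$. Suppose that a sample is taken at the clock value $\theta\in I_k$ with $k\ge\ell$, and let $u^-$ be the previously held input. Then (4e), convexity and (4d) give, for every $y$,
$$y_1^Tx+y_2^TK(x)-p_0(0,y)\le\bar y^Tx-\tilde r(\bar y,0)\le\bar y^Tx-p_k(\theta,(\bar y,0))\le V_k(\theta,(x,u^-)).$$
The Lyapunov function of Theorem 2.1 therefore does not increase at sampling instants. Its decay between them is unchanged. The initial augmented state $(x_0,K(x_0))$ is bounded by a multiple of $|x_0|$, and (c) follows.

**Proof of (c) $\Rightarrow$ (a):** The feedback defines a causal strategy. The input bound follows from the Lipschitz property and from $T_{\max}<\infty$. ◇
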